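\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\pfa}{\mathcal{P}}
\DeclareMathOperator{\ndom}{ndom}
\DeclareMathOperator{\HV}{HV}
\DeclareMathOperator{\HVI}{HVI}
\DeclareMathOperator{\EHVI}{EHVI}
\DeclareMathOperator{\PoI}{PoI}

\title{A Short Proof of the Box Decomposition Bounds\\ for Expected Hypervolume Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective Bayesian optimization often selects its next evaluation by maximizing the Expected Hypervolume Improvement (EHVI). Yang, Emmerich, Deutz and B\"ack gave bounds for computing it exactly from $n$ points in $d$ objectives: time $\Theta(n\log n)$ for $d=2,3$, which is optimal, and $O(2^{d-1}n^{\lfloor d/2\rfloor})$ for $d\ge4$. Their argument uses three different box decompositions and, for $d\ge4$, quotes both the number of boxes and the time to construct them. This paper gives a short, self-contained proof with one algorithm for all dimensions. The main observation is that every box of a standard decomposition contains a grid cell specified by at most $\lfloor d/2\rfloor$ input points. Listing these cells both counts the boxes and finds them. The count is at most $\sum_{s\le d/2}\binom{d-1}{s}\binom ns$, which is $n+1$ for $d=2$ and $2n+1$ for $d=3$. The Probability of Improvement and the matching lower bounds are also covered.
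\end{abstract}

\section{Introduction}\label{sec:intro}

When objective functions are expensive, a statistical model of past evaluations can be used to decide where to evaluate next. With several objectives, a standard score for a candidate is the \emph{Expected Hypervolume Improvement} (EHVI) of Emmerich~\cite{E05}. It is computed for many candidates in every iteration, so its cost matters. This cost depends on the number $d$ of objectives and the size $n$ of the current Pareto-front approximation.

Exact algorithms were given by Emmerich et al.~\cite{EDK11} for $d=2$ and by Couckuyt et al.~\cite{CDD14} for general $d$. Hupkens et al.~\cite{HDYE15} reached $O(n^2)$ for $d=2$ and $O(n^3)$ for $d=3$. Both bounds were then lowered to $O(n\log n)$~\cite{EYDWF16,YEDF17}. Yang, Emmerich, Deutz and B\"ack~\cite{YEDB19} extended this work to all dimensions. Their result is that the non-dominated space can be partitioned into at most $n+1$, $2n+1$ and $O(n^{\lfloor d/2\rfloor})$ boxes for $d=2$, $d=3$ and $d\ge4$, respectively, and that the EHVI can be computed in optimal time $\Theta(n\log n)$ in the first two cases and in time $O(2^{d-1}n^{\lfloor d/2\rfloor})$ in the third.

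The integration step is already known to be easy. Feliot et al.~\cite{FBV17} exchanged the order of integration, and Zhao et al.~\cite{ZAQ18} obtained from this a single product for each box. Deng et al.~\cite{DSZL25} expressed the EHVI as an ordinary hypervolume improvement; see also~\cite{E26}.

The difficulty that remains is geometric. Kaplan et al.~\cite{KRSV08} gave a decomposition with one box for each corner of a union of orthants. These corners are the \emph{local bounds} of multi-objective optimization~\cite{KLV15}. Their number has been bounded through the complexity of unions of cubes~\cite{BSTY98,KRSV08} and through the Upper Bound Theorem for polytopes~\cite{BPS98}. Finding them is treated as a separate problem, solved by inserting the points one at a time~\cite{KRSV08,LKF17,DKLV17}.

This paper replaces both the counting theory and the insertion algorithms by one elementary statement, Lemma~\ref{lem:seed}. Its halving step is in the spirit of Seidel's proof of the asymptotic Upper Bound Theorem~\cite{S95}, and Eppstein and L\"offler~\cite{EL11} likewise recover each vertex of a polyhedron from a few constraints. No polytope is needed here. The boxes have the form found in~\cite{KRSV08,LKF17}, the integration formula is that of~\cite{FBV17,ZAQ18}, and the range searching step is a batched form of an idea of Bentley and Maurer~\cite{BM80}. All three are proved below.

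Section~\ref{sec:mobgo} fixes the setting and Section~\ref{sec:def} contains the definitions. Section~\ref{sec:calc} proves the upper bounds (Theorem~\ref{thm:main}) and the lower bounds (Theorem~\ref{thm:lower}). Section~\ref{sec:comp} compares the proof with earlier ones, and Section~\ref{sec:concl} concludes.

\section{Multi-objective Bayesian Global Optimization}\label{sec:mobgo}

\subsection{Notations}

All objectives are maximized. For vectors, $\le$ and $<$ mean that the inequality holds in every coordinate, and $[l,u)=\{x: l\le x<u\}$.

\begin{center}
\begin{tabular}{lll}
\toprule
Symbol & Type & Description\\
\midrule
$d$ & integer $\ge2$ & Number of objectives\\
$m$ & integer & $\lfloor d/2\rfloor$\\
$\pfa$ & $n\ge1$ points of $\mathbb R^d$ & Pareto-front approximation set\\
$r$ & $\mathbb R^d$ & Reference point, with $r\le y$ for all $y\in\pfa$\\
$\mu,\sigma$ & $\mathbb R^d$, $\mathbb R_{>0}^d$ & Predictive means and standard deviations\\
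$\phi,\Phi$ & functions & Standard normal density and distribution function\\
$\lambda_d$ & measure & Lebesgue measure on $\mathbb R^d$\\
\bottomrule
\end{tabular}
\end{center}

The points of $\pfa$ may share coordinates and may dominate one another.

\subsection{Predictive model and cost model}

For a given candidate, the surrogate model predicts a random vector $Y$ with independent coordinates $Y_k\sim\mathcal N(\mu_k,\sigma_k^2)$. Nothing else about the surrogate is used.

Running times refer to a random access machine with unit-cost integer operations. The operations on real numbers are $+$, $-$, $\times$, $/$, $\exp$, $\Phi$ and comparison, each at unit cost. Real numbers cannot be rounded to integers.

\section{Definitions}\label{sec:def}

\begin{definition}[Non-Dominated Space]
$\ndom(\pfa)=\{z\in\mathbb R^d: z\ge r \text{ and no } y\in\pfa \text{ has } y>z\}$.
\end{definition}

Other boundary conventions, such as that of~\cite{YEDB19}, change this set only within finitely many hyperplanes. They do not affect any integral below.

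\begin{definition}[Hypervolume Improvement]
With $\HV(\pfa)=\lambda_d\big(\bigcup_{y\in\pfa}[r,y)\big)$, put
\begin{equation}\label{eq:hvi}
\HVI(y)=\HV(\pfa\cup\{y\})-\HV(\pfa)=\lambda_d\{z\in\ndom(\pfa): z<y\}.
\end{equation}
\end{definition}

\begin{definition}[EHVI and PoI]
The Expected Hypervolume Improvement is $\EHVI=\mathbb E[\HVI(Y)]$. The Probability of Improvement is $\PoI=\Pr[Y\in\ndom(\pfa)]$, taken with $r=(-\infty,\dots,-\infty)$.
\end{definition}

\begin{definition}[Ranks and Cells]
For each coordinate $k$, sort the points of $\pfa$, breaking ties arbitrarily. Let $t_k(1)\le\dots\le t_k(n)$ be the sorted values, and put $t_k(0)=r_k$ and $t_k(n+1)=\infty$. The positions of a point in the $d$ orders form its \emph{rank vector}. Let $R\subseteq\{1,\dots,n\}^d$ be the set of rank vectors. A \emph{cell} is a vector $x\in\{0,\dots,n\}^d$. It is \emph{free} if no $p\in R$ has $p>x$.
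\end{definition}

A cell $x$ stands for the possibly empty set $\prod_k[t_k(x_k),t_k(x_k+1))$. For $z$ in this set, $z_k<t_k(i)$ holds exactly when $x_k<i$. Hence $\ndom(\pfa)$ is the disjoint union of the free cells. A partition of the free cells into integer boxes $[l,u)$ therefore gives a partition of $\ndom(\pfa)$ into the real boxes $\prod_k[t_k(l_k),t_k(u_k))$.

\begin{definition}[$h$ function]
For a cell $x$ and a coordinate $k$, let
\begin{equation}\label{eq:h}
h_k(x)=\max\big(\{0\}\cup\{p_k: p\in R,\ p_j>x_j\text{ for all } j\ne k\}\big).
\end{equation}
\end{definition}

This value does not depend on $x_k$, and $x$ is free if and only if $x_k\ge h_k(x)$.

\section{Efficient EHVI Calculation}\label{sec:calc}

\subsection{Partitioning a non-dominated space}

\subsubsection{The boxes}

To \emph{slide} a free cell $x$, replace $x_k$ by $h_k(x)$ for $k=1,\dots,d$ in turn. Each step lowers one coordinate as far as it can go while the cell stays free. Call the final cell $l$ the \emph{corner} of $x$.

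Fix a corner $l$. For each $j$ with $l_j>0$, let $p^j$ be the unique rank vector with $p^j_j=l_j$. Put
\begin{equation}\label{eq:u}
u_k=\min\big(\{n+1\}\cup\{p^j_k: j<k,\ l_j>0\}\big),\qquad k=1,\dots,d.
\end{equation}

\begin{lemma}\label{lem:box}
The free cells with corner $l$ are exactly the cells of $[l,u)$. Moreover,
\begin{equation}\label{eq:above}
p^j_k>l_k\qquad\text{whenever } l_j>0\text{ and } k\ne j.
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ have corner $l$. Step $j$ starts from $(l_1,\dots,l_{j-1},x_j,\dots,x_d)$. If $l_j>0$, the maximum in~\eqref{eq:h} is attained by $p^j$. So $p^j_k>l_k$ for $k<j$, and $p^j_k>x_k\ge l_k$ for $k>j$. This gives~\eqref{eq:above} and $x\in[l,u)$.

Conversely, let $x\in[l,u)$. Every cell $\ge l$ is free, so $x$ is free. Suppose that the first $j-1$ steps have produced $l_1,\dots,l_{j-1}$. Step $j$ produces at most $l_j$, because $(l_1,\dots,l_j,x_{j+1},\dots,x_d)$ is free. If $l_j>0$, it also produces at least $l_j$, because $p^j_k>l_k$ for $k<j$ and $p^j_k\ge u_k>x_k$ for $k>j$. By induction, $x$ has corner $l$.
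\end{proof}

Every free cell has exactly one corner, so these boxes partition the free cells.

\subsubsection{The number of boxes}

\begin{definition}[Seed]
Choose $S\subseteq\{1,\dots,d-1\}$ and $Q\subseteq R$ with $|S|=|Q|\le m$. Let $w$ be the coordinatewise minimum of $Q$, or $(n+1,\dots,n+1)$ if $Q$ is empty. The \emph{seed} of $(S,Q)$ is the cell $x$ with $x_k=w_k$ for $k\in S$ and $x_k=w_k-1$ for $k\notin S$.
\end{definition}

The number of pairs $(S,Q)$ is
\begin{equation}\label{eq:M}
M=\sum_{s=0}^{m}\binom{d-1}{s}\binom ns\le 2^{d-1}n^m.
\end{equation}

\begin{lemma}\label{lem:seed}
Every box of the partition contains a seed. In particular, there are at most $M$ boxes.
\end{lemma}

\begin{proof}
Fix a box $[l,u)$. Start with $S=\emptyset$ and visit $k=d,d-1,\dots,1$. If $k\notin S$ and $u_k\le n$, choose by~\eqref{eq:u} an index $j<k$ with $p^j_k=u_k$, and insert $j$ into $S$.

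An index can only be inserted by a larger one. So $d\notin S$, and an index that is outside $S$ when visited stays outside. Thus every member of $S$ was inserted by a non-member, and each non-member inserted at most one index. Hence $|S|\le d-|S|$, that is, $|S|\le m$.

Let $Q=\{p^j:j\in S\}$. These vectors are distinct by~\eqref{eq:above}, so $|Q|=|S|$. For $k\in S$, \eqref{eq:above} gives $w_k=l_k<u_k$. For $k\notin S$, \eqref{eq:above} gives $w_k>l_k$, and the construction of $S$ gives $w_k\le u_k$. So the seed of $(S,Q)$ lies in $[l,u)$.
\end{proof}

\subsubsection{Finding the boxes}

By Lemmas~\ref{lem:box} and~\ref{lem:seed}, the following algorithm returns exactly the boxes of the partition.

\begin{algo}[Partitioning a non-dominated space]\label{alg}\leavevmode
\begin{enumerate}
\item Compute the rank vectors and list the $M$ seeds.
\item Discard the seeds that are not free, namely those with $x_1<h_1(x)$.
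\item For $k=1,\dots,d$, replace $x_k$ by $h_k(x)$ in every remaining cell $x$.
\item Remove duplicates by radix sort. For each remaining cell $l$, output $[l,u)$ with $u$ from~\eqref{eq:u}.
\end{enumerate}
\end{algo}

\begin{example}
The four-point 3-D example of~\cite{YEDB19} has rank vectors $(1,2,4)$, $(4,1,3)$, $(2,3,2)$ and $(3,4,1)$. All nine seeds are free, and they slide to different corners.
\begin{center}
\begin{tabular}{cccccr}
\toprule
$S$ & Point of $Q$ & Seed & $l$ & $u$ & Cells\\
\midrule
$\emptyset$ & none & $(4,4,4)$ & $(0,0,4)$ & $(5,5,5)$ & 25\\
$\{1\}$ & $(1,2,4)$ & $(1,1,3)$ & $(1,0,3)$ & $(5,2,4)$ & 8\\
$\{1\}$ & $(4,1,3)$ & $(4,0,2)$ & $(4,0,0)$ & $(5,1,3)$ & 3\\
$\{1\}$ & $(2,3,2)$ & $(2,2,1)$ & $(2,1,1)$ & $(5,3,2)$ & 6\\
$\{1\}$ & $(3,4,1)$ & $(3,3,0)$ & $(3,1,0)$ & $(5,4,1)$ & 6\\
$\{2\}$ & $(1,2,4)$ & $(0,2,3)$ & $(0,2,2)$ & $(5,5,4)$ & 30\\
$\{2\}$ & $(4,1,3)$ & $(3,1,2)$ & $(1,1,2)$ & $(5,2,3)$ & 4\\
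$\{2\}$ & $(2,3,2)$ & $(1,3,1)$ & $(0,3,1)$ & $(5,5,2)$ & 10\\
$\{2\}$ & $(3,4,1)$ & $(2,4,0)$ & $(0,4,0)$ & $(5,5,1)$ & 5\\
\bottomrule
\end{tabular}
\end{center}
The boxes contain $97$ cells. The other $28$ of the $5^3$ cells are dominated.
\end{example}

Evaluating~\eqref{eq:h} separately for each cell would cost an extra factor $n$. One radix sort evaluates it for all cells together.

\begin{lemma}\label{lem:batch}
Let $2\le b\le n+1$ and $1\le L\le n+2$ be integers with $b^L>n$. For any $k$, the values of $h_k$ at $M$ given cells can be computed in time $O\big(dL^{d-2}(M+n(b-1)^{d-2})\big)$.
\end{lemma}

\begin{proof}
By symmetry, let $k=d$. For $v\in\{0,\dots,n\}$, define
\[
T(v)=\{(i,\lfloor v/b^i\rfloor):0\le i<L\},\qquad
T^-(v)=\{(i,\lfloor v/b^i\rfloor-c):0\le i<L,\ 0<c<b\},
\]
where $i$ and $c$ are integers. Then $v>v'$ if and only if $T^-(v)$ meets $T(v')$. Indeed, a common element gives $\lfloor v/b^i\rfloor>\lfloor v'/b^i\rfloor$. For the converse, take the highest position $i$ at which the base-$b$ digits of $v$ and $v'$ differ.

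Make a copy of each $p\in R$ for every key in $T^-(p_1)\times\dots\times T^-(p_{d-2})$, and a copy of each given cell $x$ for every key in $T(x_1)\times\dots\times T(x_{d-2})$. For $d=2$ there is a single, empty key. Sort the copies by key and then by decreasing coordinate $d-1$, putting cells before rank vectors in a tie. Now $p$ precedes $x$ under some common key if and only if $p_j>x_j$ for all $j<d$. Scan the copies of each key while keeping the largest $p_d$ seen so far, initially $0$. Then $h_d(x)$ is the largest value met by a copy of $x$.

There are $L^{d-2}(M+n(b-1)^{d-2})\ge n$ copies. They are sorted on $O(d)$ integer fields, each of range $O(n)$, so radix sort gives the stated time.
\end{proof}

\subsection{EHVI calculation}

The one-dimensional expected improvement is
\[
g_k(t)=\int_t^\infty\Pr[Y_k>z]\,dz
=\sigma_k\,\phi\Big(\frac{\mu_k-t}{\sigma_k}\Big)+(\mu_k-t)\,\Phi\Big(\frac{\mu_k-t}{\sigma_k}\Big),
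\qquad g_k(\infty)=0.
\]
The two expressions agree because they have the same derivative and both vanish at infinity. By~\eqref{eq:hvi}, Tonelli's theorem and independence,
\begin{equation}\label{eq:ehvi}
\EHVI=\int_{\ndom(\pfa)}\prod_{k=1}^d\Pr[Y_k>z_k]\,dz
=\sum_{[l,u)}\ \prod_{k=1}^d\Big(g_k(t_k(l_k))-g_k(t_k(u_k))\Big).
\end{equation}
The formula also holds when $\sigma_k=0$, with $g_k(t)=\max(\mu_k-t,0)$.

\begin{theorem}\label{thm:main}
The non-dominated space has a partition into at most $M$ boxes, where $M=n+1$ for $d=2$, $M=2n+1$ for $d=3$, and $M\le2^{d-1}n^{\lfloor d/2\rfloor}$ in general. The partition and the exact EHVI can be computed in time $O(n\log n)$ for $d=2,3$, and in time $O(2^{d-1}n^{\lfloor d/2\rfloor})$ for $d\ge4$. The implied constants are absolute.
\end{theorem}

\begin{proof}
The number of boxes is bounded by Lemma~\ref{lem:seed} and~\eqref{eq:M}. In Algorithm~\ref{alg}, ranking costs $O(dn\log n)$. Listing the seeds, Step~4 and the sum~\eqref{eq:ehvi} cost $O(d^2M)$. Steps~2 and~3 use Lemma~\ref{lem:batch} at most $d+1$ times. The total is
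\begin{equation}\label{eq:time}
O\big(dn\log n+d^2L^{d-2}(M+n(b-1)^{d-2})\big).
\end{equation}

\emph{The 2-D and 3-D cases.} Take $b=2$ and $L=\lceil\log_2(n+1)\rceil$. Since $M\le2n+1$, the total is $O(n\log n)$.

\emph{Higher dimensional cases.} Take $b=\lfloor n^{1/3}\rfloor+1$ and $L=3$. Then~\eqref{eq:time} becomes
\[
O\big(d^2\,3^d(M+n^{(d+1)/3})\big).
\]
For fixed $d\ge4$ this is $O(n^m)$, because $(d+1)/3\le m$.

\emph{Dependence on $d$.} Let $n\ge64$. From $m-(d+1)/3\ge\max(0,(d-5)/6)$ we get $n^{(d+1)/3}\le2^{5-d}n^m$. For $s\le m$ we have $\binom ns\le16^{s-m}n^m/s!\le e^{16}4^{1-d}n^m$, so $M=O(2^{-d}n^m)$. The time is therefore $O(d^2(3/2)^dn^m)=O(2^{d-1}n^m)$. If $n<64$, evaluate~\eqref{eq:h} directly instead. Then $M\le(2d)^{63}$, and the time $O(d^2nM)$ is polynomial in $d$, hence $O(2^{d-1})$.
\end{proof}

\subsection{Probability of Improvement (PoI)}

The integer boxes do not depend on $r$. Setting $t_k(0)=-\infty$ and adding their probabilities gives
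\[
\PoI=\sum_{[l,u)}\ \prod_{k=1}^d\left(\Phi\Big(\frac{t_k(u_k)-\mu_k}{\sigma_k}\Big)-\Phi\Big(\frac{t_k(l_k)-\mu_k}{\sigma_k}\Big)\right).
\]
So the time bounds of Theorem~\ref{thm:main} also hold for the PoI.

\subsection{Lower bounds}

The bounds of~\cite{YEDB19} are stated as tight, so we prove this too. Beume et al.~\cite{BFLPV09} showed that the hypervolume needs $\Omega(n\log n)$ steps in algebraic decision trees. Since $\exp$ and $\Phi$ are not algebraic, we count the leaves of the tree directly, in the tradition of~\cite{FW78}. For the number of boxes we use the familiar product of planar staircases (compare~\cite{KRSV08,LKF17}).

\begin{theorem}\label{thm:lower}
Fix $d\ge2$. The following hold in the worst case over mutually non-dominated sets of $n\ge m$ points.
\begin{enumerate}
\item[(a)] Computing the EHVI takes $\Omega(n\log n)$ steps.
\item[(b)] Every partition of $\ndom(\pfa)$ into boxes has more than $(n/m)^m$ boxes.
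\end{enumerate}
Thus Theorem~\ref{thm:main} computes the EHVI in optimal time for $d=2,3$. For fixed $d\ge4$, its time $\Theta(n^{\lfloor d/2\rfloor})$ is optimal among methods that list a box partition.
\end{theorem}

\begin{proof}
(a) Let $r=\mu=0$ and $\sigma=(1,\dots,1)$, and write $g=g_k$. Take the points $(\alpha_i,\beta_i,1,\dots,1)$ for $i=1,\dots,n$. For a permutation $\pi$, let $C_\pi\subset\mathbb R^{2n}$ be the open set where $0<\alpha_{\pi(1)}<\dots<\alpha_{\pi(n)}$ and $\beta_{\pi(1)}>\dots>\beta_{\pi(n)}>0$. Put $\alpha_{\pi(0)}=0$. Cutting the dominated region into $n$ strips shows that, on $C_\pi$, the integral in~\eqref{eq:ehvi} equals
\[
F_\pi=g(0)^d-\big(g(0)-g(1)\big)^{d-2}\sum_{i=1}^n\big(g(\alpha_{\pi(i-1)})-g(\alpha_{\pi(i)})\big)\big(g(0)-g(\beta_{\pi(i)})\big).
\]
This formula defines an entire function on $\mathbb C^{2n}$. It is a polynomial in the values $g(\alpha_i)$ and $g(\beta_j)$, which range over an open set because $g$ is strictly decreasing. For $i\ne j$, the monomial $g(\alpha_i)g(\beta_j)$ occurs exactly when $j$ directly follows $i$ in $\pi$. So the $n!$ functions $F_\pi$ are distinct.

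An algorithm with at most $\tau$ steps has at most $3^\tau$ computation paths. For each $\pi$, some path is followed on a subset of $C_\pi$ of positive measure. The output of this path is holomorphic on a connected open set $D\subseteq\mathbb C^{2n}$ containing that subset. Indeed, all arithmetic operations except division are entire, as are $\exp$ and $\Phi$, and removing the zeros of a nonzero holomorphic function leaves a domain connected. By the identity theorem, the output equals $F_\pi$ on all of $D$. Different permutations therefore need different paths, and $3^\tau\ge n!$.

(b) Let $r=0$ and write $n=n_1+\dots+n_m$ with every $n_a\ge\lfloor n/m\rfloor$. For $1\le a\le m$ and $1\le i\le n_a$, take the point whose coordinates $2a-1,2a$ are $(i,\,n_a+1-i)$ and whose other coordinates are $n+1$. These points are mutually non-dominated.

For integers $0\le i_a\le n_a$, consider the vector whose coordinates $2a-1,2a$ are $(i_a+\frac12,\,n_a-i_a+\frac12)$ for every $a$, with last coordinate $\frac12$ if $d$ is odd. It lies in $\ndom(\pfa)$. If two such vectors have $i_a<i'_a$, their coordinatewise minimum lies strictly below the point indexed by $(a,i'_a)$. A box is closed under coordinatewise minima, so it contains at most one of these $\prod_a(n_a+1)>(n/m)^m$ vectors.
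\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:comp}

Yang et al.~\cite{YEDB19} use strips for $d=2$ and a sweep with an AVL tree for $d=3$. For $d\ge4$ they run the algorithm of D\"achert et al.~\cite{DKLV17} and then apply that of Lacour et al.~\cite{LKF17} to its output. They split the integral over each box into $2^{d-1}$ terms. The formula of~\cite{FBV17,ZAQ18} removes this splitting, but a complete proof must still define, count and construct the boxes.

\begin{itemize}
\item \emph{Definition.} Formula~\eqref{eq:u} is the counterpart, for the non-dominated space, of the decomposition in~\cite{KRSV08} and~\cite[Eq.~(2)]{LKF17}. Here the boxes are the fibers of a map, so disjointness and covering are automatic.
\item \emph{Counting.} Earlier proofs go through unions of cubes~\cite{BSTY98,KRSV08} or convex polytopes~\cite{BPS98}, and $2n+1$ has its own proofs~\cite{DK15,YEDF17}. Here all dimensions follow from the inequality $|S|\le d-|S|$.
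\item \emph{Construction.} The method of~\cite{KRSV08} uses dynamic range trees and loses a factor $\log^{d-1}n$. The time bound of~\cite{LKF17} is $O(n^{\lceil d/2\rceil})$, a factor $n$ too large for odd $d$. The method of~\cite{DKLV17} maintains a neighborhood structure among the corners. Here nothing is maintained: the seeds used for counting are the input of the algorithm, and the only tool is sorting.
\end{itemize}

Another route combines~\cite{DSZL25} with Chan's hypervolume algorithm~\cite{C13}. For fixed $d\ge4$ it computes one EHVI value in time $O(n^{d/3}\operatorname{polylog}n)$, which is asymptotically faster. That route rests on a considerably more involved algorithm and produces no box partition. It also shows that the $\Theta(n^{\lfloor d/2\rfloor})$ of~\cite{YEDB19} describes box decomposition, as in Theorem~\ref{thm:lower}(b), and is not a lower bound for the EHVI problem itself.

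\section{Conclusions and Outlook}\label{sec:concl}

The box counts and running times of~\cite{YEDB19} follow from one fact: every box contains a seed specified by at most $\lfloor d/2\rfloor$ points. The proof needs no general position assumption, no induction on the dimension and no result from discrete geometry.

The algorithm was designed for a short worst-case analysis and has not been benchmarked. It examines all $M$ seeds even when the partition is small, so insertion methods may well be faster on typical fronts. A natural question is whether one seed per box can be generated directly, by an equally simple argument and in output-sensitive time.

\end{document}
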